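# Limits of generator-free upper confidence bounds for extreme quantiles on Archimedean critical layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x_p$ be the $(1-p)$-quantile of one component of a risk vector conditioned on the critical layer of level $\alpha$. The vector has continuous margins and an Archimedean copula with unknown generator $\phi$. We determine how small $p$ can be if $n$ independent observations are to give a finite upper confidence bound for $x_p$ whose level $1-\delta$ holds throughout this model.

Suppose that the local index $\rho(s)=-s\phi'(1-s)/\phi(1-s)$ is, near $0$, either bounded or nonincreasing and doubling. Let $q$ be the marginal probability of exceeding $x_p$, with $p\to0$. If $(nq)^2/\rho(q)\to\infty$, a bound built from discordant pairs is asymptotically tight. If this ratio tends to $0$, every valid bound is, for some margins, infinite with probability at least $1-\delta-o(1)$.

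Over all Archimedean laws we obtain the limit with its exact constant. If $\log(1/p)\sim c\,n^2\log n$, the largest possible probability of a finite bound tends to $\min\{1,\delta e^{(1-\alpha)^2/(2c)}\}$.

**Keywords:** Critical layers, return levels, Archimedean copulas, finite-sample confidence bounds, lower bounds.

## 1 Introduction

**Return levels on multivariate critical layers.** Flood protection is designed for return periods far longer than the available records, and usually involves several dependent variables. Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, have distribution function $F$ and continuous margins $F_i$. Its critical layer of level $\alpha$ is $\partial L(\alpha)=\{F=\alpha\}$ (Salvadori et al. (2011)). The multivariate return level of Di Bernardino et al. (2015), with return period $1/p$, is the $(1-p)$-quantile $x_p$ of $T=[X_1\mid\mathbf X\in\partial L(\alpha)]$. For an Archimedean copula with generator $\phi$,

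$$\mathbb P(T\le x)=\Big(1-\frac{\phi(F_1(x))}{\phi(\alpha)}\Big)_+^{d-1}.\tag{1}$$

See Lemma 2.1 in the Supporting Information of Di Bernardino and Palacios-Rodríguez (2016), henceforth DP. We take (1) as the definition of the law of $T$ for every generator, smooth or not, and we allow $\phi(0)<\infty$.

DP prove a central limit theorem for an extrapolation estimator of $x_p$. Their theorem concerns one fixed law, with a heavy-tailed margin and a generator that is regularly varying at $1$ with index $\rho\in(1,\infty)$. Its conditions imply $\log(1/p)=o(\sqrt n)$. The case $\rho=\infty$ appears in their tail analysis but not in their theorem.

**Considered confidence bounds.** We ask how far such a procedure can be pushed if its safety is guaranteed at the actual sample size. Fix $d\ge2$ and $\alpha,\delta\in(0,1)$. Let $\mathcal A_\phi$ be the set of laws on $\mathbb R^d$ with generator $\phi$ and continuous margins, and let $\mathcal A=\bigcup_\phi\mathcal A_\phi$. We observe an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$.

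**Definition 1.1.** A possibly randomized statistic $\bar x$ with values in $\mathbb R\cup\{+\infty\}$ is a *valid bound* for $x_p$ if $\mathbb P_P(\bar x<x_p(P))\le\delta$ for every $P\in\mathcal A$.

A valid bound can always be finite with probability $\delta$, by ignoring the data. The question is when it can do better.

With a direct sample of $T$ and no model, order statistics give such bounds for return periods up to order $n$ (Wilks (1941)). Methods that go further usually rely on a tail approximation (see, e.g., Pasche et al. (2025)). Nonparametric estimators of $\phi$ are given by Genest and Rivest (1993), Genest et al. (2011) and Di Bernardino and Rullière (2013), without finite-sample guarantees of this kind.

The closest work in method is that of Lee and Barber (2021). They show that distribution-free inference on a regression function changes regime when the covariate has about $n^2$ effective values. Here all margins are continuous, and the logarithmic range of the generator plays the role of the support size.

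**Contribution of the present work.** We prove two results.

*i)* Fix a generator satisfying Assumption 3.1, which covers every finite $\rho$ and standard examples with $\rho=\infty$. With unknown margins, the threshold for bounding $x_p$ is reached when the expected number of exceedances of $x_p$ is of the order of the square root of the local index (Theorem 3.1). One rank-based bound attains this threshold for all these generators.

*ii)* Over all generators, the limiting order of $\log(1/p)$ is $n^2$ if the bound must be useful for all margins. It is $n^2\log n$ at the most favourable law, where we also find the exact constant (Theorem 3.2).

**Organization of the paper.** Section 2 constructs the bound. Section 3 states the main results, and Section 4 applies them to particular generators. The proofs are in the Supporting Information.

## 2 Proposed confidence bound for the multivariate return level $x_p$

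### 2.1 Local index of the generator

Let $f(s)=\phi(1-s)$, a convex increasing function with right derivative $f'$. Define

$$\rho(s)=\frac{sf'(s)}{f(s)}\ge1,\qquad \kappa(s)=\frac{s}{\rho(s)},\qquad \Lambda(s)=\log\frac{\phi(\alpha)}{f(s)}=\int_s^{1-\alpha}\frac{du}{\kappa(u)}.\tag{2}$$

The index $\rho$ of DP is $\lim_{s\downarrow0}\rho(s)$. The last identity in (2) underlies the estimator of Genest and Rivest (1993).

Put $\ell=-\log\{1-(1-p)^{1/(d-1)}\}$, so that $\log(1/p)\le\ell\le\log((d-1)/p)$. By (1),

$$x_p=F_1^{\leftarrow}(1-q),\qquad\text{where }\Lambda(q)=\ell.\tag{3}$$

Thus $nq$ is the unknown sequence $k_U$ of DP, evaluated at the target level. Their first-order tail conditions do not make validity easier to achieve.

**Proposition 2.1** (Tail conditions). *Fix $\rho\in(1,\infty)$ and $\gamma>0$. Suppose that the inequality in Definition 1.1 holds for all $P\in\mathcal A$ such that $\rho(s)\to\rho$ and the margins have exact Pareto tails with extreme value index $\gamma$. Then $\bar x$ is valid.*

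### 2.2 Proposed bound using discordant pairs

Only the first two coordinates are used. For $\mathbf x\in(-\infty,\infty]^2$, let $\hat\nu(\mathbf x)$ be the number of $j$ with $(X_{j1},X_{j2})\not\le\mathbf x$. A pair $\{j,l\}$ is *discordant* if $(X_{j1}-X_{l1})(X_{j2}-X_{l2})<0$. Let $\hat D(t)$ be the number of discordant pairs whose componentwise maximum $\mathbf x$ satisfies $\hat\nu(\mathbf x)<t$.

With $b=2+\sqrt{17/\delta}$, write $t^\pm=(t^{1/8}\pm b)_+^8$, and set

$$\overline\mu(t)=\hat D(t^+)^+,\qquad\underline\mu(t)=\hat D(t^-)^-,\qquad
\hat\Lambda(t)=\sup\ \frac{n-1}{n}\sum_j\frac{(t_{j+1}-t_j)^2}{\overline\mu(t_{j+1})-\underline\mu(t_j)}.\tag{4}$$

The supremum is over finite sequences $t\le t_0<t_1<\dots\le n(1-\alpha)$, and is $0$ if there are none.

Let $\hat J$ be the largest integer $J\in[1,n]$ with $\hat\Lambda(J^+)\ge\ell$. Define $\hat x_p$ as the $\hat J$-th largest of $X_{11},\dots,X_{n1}$, and as $+\infty$ if no such $J$ exists.

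**Proposition 2.2** (Validity). *For every $n\ge2$ and $P\in\mathcal A$,*

$$\mathbb P_P\big(\hat x_p\ge x_p\text{ for all }p\in(0,1)\big)\ge1-\delta.$$

## 3 Sharp limits on the return period

The impossibility results follow from two inequalities that hold for every generator.

**Proposition 3.1** (Finite-sample limits). *Let $\bar x$ be a valid bound for $x_p$. Fix $\phi$, with $q$ as in (3), and let $q<s\le1-\alpha$. Put $K=ns$ and $\Delta=\log\{f(s)/f(q)\}$. Then*

$$\inf_{P\in\mathcal A_\phi}\mathbb P_P(\bar x<\infty)\le\delta+\frac{4dK^2}{\Delta}+\frac{dK}{\sqrt\Delta},\tag{5}$$

*and, for every integer $N\ge1$,*

$$\sup_{P\in\mathcal A_\phi}\mathbb P_P(\bar x<\infty)\le\delta+\frac{K^2}{2N}+d^2Ke^{-\Delta/(N+2)}.\tag{6}$$

**Assumption 3.1.** Near $0$, either $\rho(\cdot)$ is bounded, or it is nonincreasing and $\rho(s)=O(\rho(2s))$.

**Theorem 3.1** (Threshold for a fixed generator). *Let $\phi$ satisfy Assumption 3.1 and let $p_n\to0$. Define $q_n$ by (3), and put*

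$$\omega_n=\frac{(nq_n)^2}{\rho(q_n)}.$$

*i) If $\omega_n\to\infty$, then for every $\eta\in(0,1)$,*

$$\inf_{P\in\mathcal A_\phi}\mathbb P_P\big(1-F_1(\hat x_{p_n})\ge(1-\eta)q_n\big)\to1.$$

*In particular, if $t\mapsto F_1^{\leftarrow}(1-1/t)$ is regularly varying with positive index, then $\mathbb P(\hat x_{p_n}\le(1+\eta)x_{p_n})\to1$.*

*ii) If $\omega_n\to0$, every sequence of valid bounds satisfies $\limsup_n\inf_{P\in\mathcal A_\phi}\mathbb P_P(\bar x_n<\infty)\le\delta$.*

*iii) If $\omega_n\log(e+nq_n)\to0$, then ii) holds with the infimum replaced by a supremum.*

We now let the generator vary. With the outer suprema taken over valid bounds for $x_{p_n}$, define

$$\underline\Pi_n=\sup_{\bar x}\,\sup_\phi\,\inf_{P\in\mathcal A_\phi}\mathbb P_P(\bar x<\infty),\qquad
\overline\Pi_n=\sup_{\bar x}\,\sup_{P\in\mathcal A}\mathbb P_P(\bar x<\infty).$$

**Theorem 3.2** (Limits over all generators).

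*i) If $\log(1/p_n)/n^2\to0$, then $\underline\Pi_n\to1$. If $\log(1/p_n)/n^2\to\infty$, then $\underline\Pi_n\to\delta$.*

*ii) If $\log(1/p_n)\sim c\,n^2\log n$ with $c\in(0,\infty)$, then*

$$\overline\Pi_n\to\min\Big\{1,\ \delta\exp\Big(\frac{(1-\alpha)^2}{2c}\Big)\Big\}.$$

**Remark 3.1.** The critical constant in *ii)* is $(1-\alpha)^2/\{2\log(1/\delta)\}$, whatever the dimension. The laws that attain the limits in Theorem 3.2 depend on $n$ and are nearly comonotone.

## 4 Illustration for particular generators

**Finite index.** For the Gumbel and Joe copulas with parameter $\theta\ge1$, we have $\rho(s)\to\theta$ and $q_n\asymp p_n^{1/\theta}$. Hence $\hat x_{p_n}$ is asymptotically tight if $1/p_n\ll n^\theta$. If $1/p_n\gg n^\theta$, item *iii)* applies, and no valid bound improves asymptotically on the trivial probability $\delta$ for any margins.

**Infinite index.** For $a\ge1$, let

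$$\phi_a(u)=\frac{1}{\exp\{(1-u)^{-a}-1\}-1}.$$

This is a generator in every dimension. Indeed, $1-\phi_a^{-1}(y)=\{1+\int_0^1(y+t)^{-1}dt\}^{-1/a}$. The reciprocal of a Stieltjes function is a Bernstein function, and so is its power $1/a$ (Schilling et al. (2012), Chapters 3 and 7). Thus $\phi_a^{-1}$ is completely monotone.

Here $\rho(s)=as^{-a}/(1-e^{1-s^{-a}})$ satisfies Assumption 3.1, and $\omega_n\sim n^2\ell^{-(a+2)/a}/a$. The threshold is therefore

$$\log(1/p_n)\asymp n^{2a/(a+2)}.$$

As $a$ grows, the exponent approaches the value $2$ of Theorem 3.2.

The bivariate family 18 of Nelsen (2006), listed in Table 3 of DP, has $f(s)=e^{-\theta/s}$ and threshold $\log(1/p_n)\asymp n^{2/3}$. Consider the range $(n^2\log n)^{1/3}\ll\log(1/p_n)\ll n$. There $nq_n\to\infty$, so a growing number of observations exceed the target, and an order statistic would bound it if $\phi$ were known. Yet every valid bound is infinite with probability at least $1-\delta-o(1)$.

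**Conclusions.** The Archimedean structure alone can support guarantees far beyond the return period $n$, and Theorems 3.1 and 3.2 locate their limits. These limits do not apply if validity is required only within a parametric family or under quantitative smoothness constraints. The constants in (4) are very conservative and unsuitable for short records. For a fixed generator with unbounded index, we have not determined whether particular margins can gain the logarithm that separates *ii)* from *iii)* in Theorem 3.1.

# Supporting Information

## S1 Proofs

We use Theorem 3.1 of McNeil and Nešlehová (2009). Generators in dimension $d$ correspond to positive random variables $R$ through

$$\psi(y):=\phi^{-1}(y)=\mathbb E(1-y/R)_+^{d-1}.$$

Moreover, $(\phi(F_i(X_i)))_i$ has the law of $R\mathbf S$, where $\mathbf S$ is uniform on the unit simplex and independent of $R$.

Consequently, $\mathcal A_\phi$ consists of the laws of $\tau(R\mathbf S)=(\tau_i(RS_i))_i$, with $\tau_i:(0,\phi(0))\to\mathbb R$ strictly decreasing. For a given law one may take $\tau_i=F_i^{\leftarrow}\circ\psi$. Since $F_1\circ\tau_1=\psi$, Equation (3) gives

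$$x_p>\tau_1(y)\quad\text{whenever } y>e^{-\ell}\phi(\alpha).\tag{7}$$

We also use, for $\mathbf y\ge0$,

$$\mathbb P(\mathbf S>\mathbf y)=\Big(1-\sum_iy_i\Big)_+^{d-1}\ge1-(d-1)\sum_iy_i.\tag{8}$$

The functions $\nu,D,\mu$ and the events $\Omega(b)$ are defined in Section S2.

### Proof of Proposition 2.1

Fix $P\in\mathcal A$, $\tau_i=F_i^{\leftarrow}\circ\psi$ and a small $\varepsilon<f(q)$. Replace $R$ by $\max(R,\varepsilon)$ with probability $1-\varepsilon$, and by $\varepsilon V^\rho$ with probability $\varepsilon$, where $V$ is uniform on $(0,1)$.

Since $\mathbb ES_1^{-1/\rho}<\infty$, the new function $1-\psi_\varepsilon(y)$ is asymptotic to a positive multiple of $y^{1/\rho}$ as $y\downarrow0$. By the monotone density theorem, the new local index tends to $\rho$. On $(0,\varepsilon]$, replace $\tau_i$ by a large multiple of $(1-\psi_\varepsilon)^{-\gamma}$. The resulting law $P_\varepsilon$ satisfies the tail conditions, and tends to $P$ in total variation as $\varepsilon\to0$.

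On $[\varepsilon,\infty)$ we have $\psi_\varepsilon=(1-\varepsilon)\psi$, so $\phi_\varepsilon(\alpha)<\phi(\alpha)$. By (7), $x_p(P_\varepsilon)>\tau_1(f(q))=x_p(P)$. Therefore $\mathbb P_{P_\varepsilon}(\bar x<x_p(P))\le\delta$. Let $\varepsilon\to0$. $\square$

### Proof of Proposition 2.2

By Lemma S2, $\mathbb P(\Omega(b))\ge1-\delta$. On this event $\hat D(t^-)\le D(t)\le\hat D(t^+)$, and hence $\underline\mu\le\mu\le\overline\mu$. For $I=[t/n,t'/n]$, the Cauchy–Schwarz inequality gives

$$\int_I\frac{du}{\kappa(u)}\ge\frac{|I|^2}{\int_I\kappa}=\frac{n-1}{n}\,\frac{(t'-t)^2}{\mu(t')-\mu(t)}.\tag{9}$$

Thus $\hat\Lambda(t)\le\Lambda(t/n)$ for $0<t\le n(1-\alpha)$.

If $\hat x_p<\infty$, it follows that $\hat J^+\le nq$. As $\hat\nu(\hat x_p,\infty)=\hat J-1$, we obtain $n(1-F_1(\hat x_p))\le\hat J^+\le nq$. By (3), $\hat x_p\ge x_p$. $\square$

### Proof of Proposition 3.1

We compare $P$ with a mixture of Archimedean laws whose return levels are arbitrarily large. Step 1 uses the resampling device of distribution-free inference (see Barber (2020)), and Step 2 the contamination argument of Bahadur and Savage (1956). Steps 3 and 4 shorten the logarithmic range of the generator while changing the data only with small probability.

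*Step 1: resampling the small radii.* Put $r=f(s)\le\phi(\alpha)$ and $\beta=\mathbb P(R\le r)$. Then

$$\beta\le\mathbb E\min(1,r/R)\le1-\psi(r)=s.\tag{10}$$

Draw $N$ independent values from the law of $R$ given $R\le r$, taking them equal to $r$ if $\beta=0$. Order them as $r=r_0\ge r_1\ge\dots\ge r_N$.

Independently, draw i.i.d. labels $I_1,\dots,I_n\in\{0,\dots,N\}$ with $\mathbb P(I_j=m)=\beta/N$ for $m\ge1$. If $I_j\ge1$, let $R_j=r_{I_j}$. Otherwise draw $R_j$ independently from the law of $R$ given $R>r$. Put $\mathbf Y_j^*=R_j\mathbf S_j$, with independent copies $\mathbf S_j$ of $\mathbf S$. Also put $\zeta_j=\min(1,r/R_j)$, so that $\mathbb E\zeta_j\le s$.

Let $\mathbf Y$ be an i.i.d. sample of size $n$ from $R\mathbf S$, and let $M\sim\mathrm{Bin}(n,\beta)$ count its radii in $(0,r]$. Let $\mathcal D$ be the event that the nonzero labels are distinct. Given $\mathcal D$ and the positions of these labels, the selected radii are i.i.d. with the law of $R$ given $R\le r$. So, for measurable $0\le\Phi\le1$,

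$$\mathbb E[\Phi(\mathbf Y^*)\mathbf 1_{\mathcal D}]=\mathbb E[\Phi(\mathbf Y)w_N(M)],\qquad w_N(M)=\prod_{0\le j<M}(1-j/N)_+.\tag{11}$$

Furthermore,

$$\mathbb E[1-w_N(M)]\le\frac{\mathbb E[M(M-1)]}{2N}\le\frac{K^2}{2N}.\tag{12}$$

*Step 2: shortening the gaps.* Let $g_m=\log(r_{m-1}/r_m)$. For numbers $0\le\tilde g_m\le g_m$ depending only on $(g_m)_m$, put $\tilde r_m=r\exp(-\tilde g_1-\dots-\tilde g_m)$. Let $\tilde R_j=\tilde r_{I_j}$ if $I_j\ge1$, and $\tilde R_j=R_j$ otherwise. Set $\tilde{\mathbf Y}_j=\tilde R_j\mathbf S_j$.

Let the $\tau_i$ be strictly decreasing maps, which may depend on $(r_m)_m$ and on independent randomness. We claim that

$$\mathbb P\Big(\bar x(\tau(\tilde{\mathbf Y}))<\infty,\ \min_j\tilde Y_{j1}>y_0\Big)\le\delta\qquad\text{if }re^{-\Delta}<y_0\le r.\tag{13}$$

Given $(r_m)_m$ and $\tau$, the sample $\tau(\tilde{\mathbf Y})$ is i.i.d. from a law in $\mathcal A$. Its inverse generator equals $\psi$ on $[r,\infty)$, so $e^{-\ell}\tilde\phi(\alpha)=e^{-\ell}\phi(\alpha)=re^{-\Delta}$.

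Add $z\mathbf 1_{(0,y_0]}$ to $\tau_1$, with $z>0$. By (7), the return level now exceeds $\tau_1(y_0)+z$, while the data are unchanged when $\min_j\tilde Y_{j1}>y_0$. Apply validity and let $z\to\infty$ to obtain (13).

*Step 3: proof of (6).* Let $P$ be the law of $\tau(R\mathbf S)$. Take $G=\Delta/(N+2)$ and $\tilde g_m=\min(g_m,G)$. Define $h(y)=y\,r_m/\tilde r_m$, where $m$ is the largest index with $\tilde r_m\ge y$, and $m=0$ if there is none.

The ratio $h(y)/y\le1$ is nondecreasing, so $h$ is strictly increasing. Each shortened gap has new length $G$. Hence $h(y)/y=r_m/\tilde r_m$ on $(e^{-G}\tilde r_m,\tilde r_m]$, and $h(y)=y$ for $y>e^{-G}r$.

Consider the event that $S_{ji}>e^{-G}\zeta_j$ for all $i,j$. By (8) and (10), it fails with probability at most $d^2Ke^{-G}$. On this event,

$$h(\tilde Y_{ji})=Y^*_{ji}\quad\text{and}\quad\tilde Y_{j1}>re^{-(N+1)G}\qquad\text{for all }i,j.$$

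Apply (13) to the maps $\tau_i\circ h$, with $y_0=re^{-(N+1)G}$, and then use (11). This yields

$$\mathbb E_P\big[\mathbf 1\{\bar x<\infty\}\,w_N(M)\big]\le\delta+d^2Ke^{-\Delta/(N+2)}.\tag{14}$$

Together with (12), this proves (6).

*Step 4: proof of (5).* Put $\lambda=\Delta/(4N)$. For an interval $J\subset\{1,\dots,N\}$, write $g(J)=\sum_{m\in J}g_m$. Starting from $\tilde g=g$, lower $\tilde g_1,\dots,\tilde g_N$ in turn, each as far as the constraints

$$\tilde g(J)\ge\min\{g(J),\lambda|J|\}\qquad\text{for all intervals }J\tag{15}$$

allow. The singleton constraints keep $\tilde g_m\ge0$.

At the end, every index lies in an interval on which (15) is an equality. A minimal cover by such intervals covers each index at most twice. Therefore

$$\sum_m\tilde g_m\le2\lambda N=\Delta/2,$$

and so $\tilde R_j\ge e^{-\Delta/2}r/\zeta_j$. For $y_0=re^{-3\Delta/4}$, Equations (8) and (10) give

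$$\mathbb P\big(\min_j\tilde Y_{j1}\le y_0\big)\le dKe^{-\Delta/4}\le dK/\sqrt\Delta.\tag{16}$$

We next compare the columnwise ranks of $\mathbf Y^*$ and $\tilde{\mathbf Y}$. Two observations with equal labels compare in the same way in both arrays. If $I_j>I_l$, put $J=\{I_l+1,\dots,I_j\}$. Then

$$R_j/R_l=e^{-g(J)}\zeta_l\le e^{-\tilde g(J)}\zeta_l=\tilde R_j/\tilde R_l.$$

If the two ratios are equal, the comparisons again agree. Otherwise (15) forces $\tilde g(J)\ge\lambda|J|$. The comparisons then agree whenever $\tilde{\mathbf Y}_j<\tilde{\mathbf Y}_l$ componentwise. By (8), this fails with conditional probability at most $de^{-\lambda|J|}\zeta_l$. Summing over pairs,

$$\mathbb P(\text{the ranks differ})\le n^2d\,s\,\frac\beta N\sum_{m\ge1}e^{-\lambda m}\le\frac{4dK^2}{\Delta}.\tag{17}$$

Finally, let $\Phi$ be the conditional probability of $\{\bar x<\infty\}$ given the data. Take $\chi$ and $\Gamma_i$ from Lemma S3, and put $\tau_i(y)=\Gamma_i(e^{-y})$. Write $\chi(\mathbf Y)$ for the value of $\chi$ at the ranks of $(e^{-Y_{ji}})$.

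The columns of $\mathbf Y$ and $\tilde{\mathbf Y}$ almost surely contain no ties. Thus the separation condition of that lemma holds with probability tending to $1$ as $L\to\infty$, and

$$\inf_{P\in\mathcal A_\phi}\mathbb P_P(\bar x<\infty)\le\mathbb E\Phi(\tau(\mathbf Y))\le\mathbb E\chi(\mathbf Y)+\varepsilon+o(1).$$

By (11), (12) and (17),

$$\mathbb E\chi(\mathbf Y)\le\mathbb E\chi(\tilde{\mathbf Y})+\frac{K^2}{2N}+\frac{4dK^2}{\Delta}.$$

By Lemma S3, (13) and (16),

$$\mathbb E\chi(\tilde{\mathbf Y})\le\mathbb E\Phi(\tau(\tilde{\mathbf Y}))+\varepsilon+o(1)\le\delta+\frac{dK}{\sqrt\Delta}+\varepsilon+o(1).$$

Let $L\to\infty$, $\varepsilon\to0$ and $N\to\infty$, in this order. $\square$

### Proof of Theorem 3.1

Write $q=q_n$ and $k=nq$. Constants $C$ may change from line to line, but depend on neither $n$ nor the margins. For $0<s\le s'\le1-\alpha/2$,

$$\rho(s')\le C\rho(s),\qquad\text{and }\log\kappa\text{ has variation at most }C\text{ on }[s,s']\text{ if }s'\le8s.\tag{18}$$

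Indeed, $\log\kappa=\log f-\log f'$ is a difference of monotone functions, so only a neighbourhood of $0$ matters. There, (18) is immediate if $\rho$ is nonincreasing and doubling. If $\rho$ is bounded, then $f(8s)/f(s)$ and $f'(8s)/f'(s)$ are bounded, which again gives (18).

*Item i).* Fix $b'>2$ and $\eta<1/3$, and work on $\Omega(b')$. Put $W(t)=t^2/\rho(t/n)$. By (18), uniformly for $t\in[k/2,n(1-\alpha)]$,

$$\omega_n(t/k)^2/C\le W(t)\le t^2,\qquad\mu'(t)=\frac{n-1}{n}\,\frac{W(t)}t,\qquad\mu(t)\le CW(t).$$

In particular, $t$ and $W(t)$ tend to infinity uniformly.

Let $t_\pm=(t^{1/8}\pm(b+b'))^8=t+O(t^{7/8})$. On $\Omega(b')$,

$$\overline\mu(t)^{1/8}\le\mu(t_+)^{1/8}+b+b',\qquad\underline\mu(t)^{1/8}\ge\mu(t_-)^{1/8}-b-b'.$$

Also $|\mu(t_\pm)-\mu(t)|\le CW(t)t^{-1/8}\le CW(t)^{15/16}$. Consequently,

$$\overline\mu(t)\le\mu(t)+CW(t)^{15/16},\qquad\underline\mu(t)\ge\mu(t)-CW(t)^{15/16}.\tag{19}$$

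Divide $[(1-\eta)k,n(1-\alpha)]$ into blocks with left endpoints $a_j=2^j(1-\eta)k$, the last block having endpoint ratio in $[2,4)$. Put $W_j=W(a_j)\ge4^j\omega_n/C$. Split block $j$ into $\lceil W_j^{1/32}\rceil$ equal pieces.

On each piece, $\mu$ increases by at least $W_j^{31/32}/C$. By (19), the corresponding denominator in (4) is at most $1+CW_j^{-1/32}$ times this increment.

Let $I$ be a piece rescaled by $1/n$, let $L_I=\int_Idu/\kappa(u)$, and let $v_I$ be the variation of $\log\kappa$ on $I$. Then $|I|^2/\int_I\kappa\ge e^{-v_I}L_I$. By the equality in (9), the piece contributes at least

$$\big(1-v_I-CW_j^{-1/32}\big)L_I$$

to (4).

By (18), $L_I\le C\rho(q)W_j^{-1/32}$, and the $v_I$ sum to at most $C$ within a block. The loss in block $j$ is therefore at most $C\rho(q)W_j^{-1/32}$. Summing over blocks,

$$\hat\Lambda((1-\eta)k)\ge\Lambda((1-\eta)q)-C\rho(q)\,\omega_n^{-1/32}.$$

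On the other hand,

$$\Lambda((1-\eta)q)-\ell=\int_{(1-\eta)q}^q\rho(u)\frac{du}u\ge\frac{\eta\rho(q)}C.$$

For large $n$ we thus have $\hat\Lambda((1-\eta)k)\ge\ell$, and so $\hat J\ge\lfloor(1-2\eta)k\rfloor$. On $\Omega(b')$ this implies $n(1-F_1(\hat x_{p_n}))\ge(1-3\eta)k$ for large $n$.

Since $b'$ and $\eta$ are arbitrary, Lemma S2 gives the first assertion. The second follows from (3) and regular variation.

*Item ii).* Apply (5) with $s=2q$. Then $K=2k$ and, by (18), $\Delta\ge\rho(q)/C$. Hence $K^2/\Delta\to0$.

*Item iii).* With the same $s$, we have $\varepsilon:=K^2\log(e+K)/\Delta\to0$. Apply (6) with $N=\lceil K^2/\sqrt\varepsilon\rceil$. Its second term is at most $\sqrt\varepsilon$.

If $K^2\le\sqrt\varepsilon$, the third term is at most $d^2\varepsilon^{1/4}$. Otherwise $N+2\le4K^2/\sqrt\varepsilon$, and the third term is at most $d^2(e+K)^{1-1/(4\sqrt\varepsilon)}$. Both bounds tend to $0$. $\square$

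### Proof of Theorem 3.2

*Item i).* Apply (5) with $s=1-\alpha$, so that $\Delta=\ell$ for every $\phi$. If $\ell/n^2\to\infty$, this gives $\underline\Pi_n\le\delta+o(1)$. Trivially $\underline\Pi_n\ge\delta$.

Now let $\ell=o(n^2)$. Under the Gumbel copula with parameter $n^3$, a pair is discordant with probability $2\int_0^1\kappa=1/(2n^3)$, by Lemma S1. Thus $\hat D\equiv0$ with probability tending to $1$, whatever the margins. In that case, for large $n$,

$$\hat\Lambda(1^+)\ge\frac{\{n(1-\alpha)-1^+\}^2}{2b^8}\ge\ell,$$

and $\hat x_{p_n}$ is finite.

*Item ii), upper bound.* Put $\pi=\exp\{-(1-\alpha)^2/(2c)\}$. Use (14) with $s=1-\alpha$ and

$$N=\lfloor\ell/\log(n\log n)\rfloor-2\sim cn^2.$$

Its right-hand side is at most $\delta+d^2/\log n$.

Let $M_0=\lceil n(1-\alpha)+n^{2/3}\rceil$. Since $\beta\le1-\alpha$, we have $\mathbb P(M>M_0)\to0$ uniformly in $P$. Also $w_N(M_0)\to\pi$. Therefore $\overline\Pi_n\le\delta/\pi+o(1)$.

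*Item ii), lower bound.* Let $E_n$ be the event that $\lfloor X_{j1}\rfloor=\lfloor X_{j2}\rfloor$ for all $j$, and that these $n$ integers are distinct. We first prove that

$$\mathbb P_P(E_n)\le\pi+o(1)\quad\text{uniformly over }P\in\mathcal A\text{ with }q\le n^{-1/2}.\tag{20}$$

Write $(\phi(F_1(X_1)),\phi(F_2(X_2)))=(Y_1,Y_2)=R(V,1-V)$, where $R$ is now the bivariate radial variable. For $m\in\mathbb Z$, put $u_m=\phi(F_1(m))+\phi(F_2(m))$. Call the nonempty intervals $(u_{m+1},u_m)$ *shells*. They are disjoint.

If $\lfloor X_1\rfloor=\lfloor X_2\rfloor=m$, then almost surely $R\in(u_{m+1},u_m)$ and $Y_i>\phi(F_i(m+1))$ for $i=1,2$. Given $R$ in this shell, the last two inequalities hold jointly with probability $1-u_{m+1}/R\le1-u_{m+1}/u_m$.

Call a shell *wide* if $u_m/u_{m+1}>n/\log^2n$, and let $v$ be the probability that $R$ lies in no wide shell. The two integer parts then differ with probability at least $v\log^2n/n$. If $v\ge1/\log n$, it follows that $\mathbb P(E_n)\le1/n$.

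Suppose that $v<1/\log n$. The interval $[f(q),n\phi(\alpha)]$ contains $R$ whenever $f(q)\le Y_1\le\phi(\alpha)$ and $V\ge1/n$. It therefore has probability at least $1-\alpha-q-1/n$. Its logarithmic length is $\ell+\log n$, so it meets at most

$$N'=2+\Big\lceil\frac{\ell+\log n}{\log(n/\log^2n)}\Big\rceil\sim cn^2$$

wide shells. These shells carry probability at least $1-\alpha-o(1)$. With probability tending to $1$ uniformly, they receive $M'\ge(1-\alpha-o(1))n$ of the radii.

On $E_n$, no shell receives two radii. By Maclaurin's inequality, the probability of no repetition is largest for equally likely shells. Given $M'$, it is thus at most

$$w_{N'}(M')\le\exp\{-M'(M'-1)/(2N')\}.$$

This proves (20).

Fix $0<\vartheta<\min(1,\delta/\pi)$. On $E_n$, let $\bar x=\max_jX_{j1}$ with independent probability $\vartheta$. In all other cases let $\bar x=+\infty$. If $q\le n^{-1/2}$, the error probability is at most $\vartheta\pi+o(1)$. If $q>n^{-1/2}$, it is at most $(1-q)^n\le e^{-\sqrt n}$. Hence $\bar x$ is valid for large $n$.

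Finally, in dimension $d$, take $R$ uniform on $\{n^{-2m}:1\le m\le n^3\}$ and $X_i=-\log(RS_i)/(2\log n)$. If $R=n^{-2m}$ and $S_i>n^{-2}$, then $\lfloor X_i\rfloor=m$. For this law,

$$\mathbb P(E_n^c)\le\frac{2(d-1)}n+\frac1n,$$

so $\mathbb P(\bar x<\infty)\to\vartheta$. Let $\vartheta\uparrow\min(1,\delta/\pi)$. $\square$

## S2 Auxiliary results

### S2.1 Moments of the number of discordant pairs

Let $H$ be the distribution function of $(X_1,X_2)$, and put $\nu=n(1-H)$. Define $D(t)$ like $\hat D(t)$, with $\nu$ in place of $\hat\nu$. Let

$$Q(s)=\int_0^s\kappa(u)\,du,\qquad\mu(t)=n(n-1)\,Q(\min(t/n,1)).$$

The variance bound below is an Archimedean counterpart of the bound for collision counts in Goldreich and Ron (2000).

**Lemma S1.** *For every $P\in\mathcal A$ and $t\ge0$, we have $\mathbb ED(t)=\mu(t)$ and $\operatorname{Var}D(t)\le\mu(t)+4\mu(t)^{3/2}$.*

*Proof.* Put $s=\min(t/n,1)$, $A=1-F_1(X_1)$ and $B=1-H(X_1,X_2)$. For $0<u\le v<1$, the bivariate radial representation gives

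$$\mathbb P(A<u,\,B>v)=f(u)\,\mathbb E[R^{-1};R>f(v)]=-f(u)\,\psi'_+(f(v))=\frac{f(u)}{f'(v)}.$$

Let $\mathbf X'$ be an independent copy of $\mathbf X$, and condition on $\mathbf X$. On $\{X_1'<X_1\}$, the variable $X_2'$ has the continuous sub-distribution function $H(X_1,\cdot)$. Hence, on $\{X_1'<X_1,\,X_2'>X_2\}$, the sub-probability law of $1-H(X_1,X_2')$ is Lebesgue measure on $[A,B]$.

The conditional probability that the pair is counted in $D(t)$ is therefore $\xi+\xi'$. Here $\xi=|[A,B]\cap[0,s]|$, and $\xi'$, obtained by exchanging the coordinates, has the same law. We get $\mathbb E\xi=Q(s)$, which gives the mean.

By the Cauchy–Schwarz inequality,

$$\Big(\int_0^vf\Big)^2\le\int_0^v\kappa\,\int_0^vff'=\tfrac12Q(v)f(v)^2.$$

Hence

$$\mathbb E\xi^2=2\int_0^s\frac1{f'(v)}\int_0^vf(u)\,du\,dv\le\sqrt2\int_0^s\kappa\sqrt Q\le Q(s)^{3/2}.$$

Disjoint pairs are independent, so

$$\operatorname{Var}D(t)\le\mu(t)+n(n-1)(n-2)\,\mathbb E(\xi+\xi')^2\le\mu(t)+4\mu(t)^{3/2}.\qquad\square$$

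### S2.2 A simultaneous band

Let $\Omega(b)$ be the event that $|D(t)^{1/8}-\mu(t)^{1/8}|\le b$ for all $t\ge0$, and $|\hat\nu(\mathbf x)^{1/8}-\nu(\mathbf x)^{1/8}|\le b$ for all $\mathbf x$.

**Lemma S2.** *For every $P\in\mathcal A$ and $b>2$, we have $\mathbb P(\Omega(b))\ge1-17/(b-2)^2$.*

*Proof.* We may assume uniform margins. For a variable $Z\ge0$ with mean $z>0$, put $e(Z)=\mathbb E(Z^{1/8}-z^{1/8})^2$. Since $|x^{1/8}-1|\le|x-1|$, we have $e(Z)\le z^{-7/4}\operatorname{Var}Z$. Also $e(Z)\le2z^{1/4}$ by Jensen's inequality.

For $D$, take the grid consisting of $0$, $n$, and the points $t<n$ with $\mu(t)=j^8$ for an integer $j\ge1$. By Lemma S1, the sum of $e(D(t))$ over the grid is at most $5+5\sum_jj^{-2}<13.3$. Between grid points, $\mu^{1/8}$ increases by at most $1$. Beyond $n$, both $D$ and $\mu$ are almost surely constant.

For $\hat\nu$, take the grid on which each $n(1-x_i)$ is either $n$ or an eighth power $j_i^8<n$, with $j_i\ge0$. If one of these values is $n$, or both are $0$, then $\hat\nu=\nu$ almost surely. Otherwise $\hat\nu$ is binomial with mean at least $j^8$, where $j=\max(j_1,j_2)$. The sum of $e(\hat\nu)$ over the grid is thus at most $\sum_{j\ge1}(2j+1)j^{-6}<3.1$.

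Consider a grid rectangle whose upper corner has index $j\ge0$. On it, $\nu\ge j^8$, and $\nu$ varies by at most $2\{(j+1)^8-j^8\}$. By concavity, $\nu^{1/8}$ varies by at most $2$.

By Markov's inequality, all deviations at grid points are at most $b-2$, except with probability $17/(b-2)^2$. The monotonicity of $D,\mu,\hat\nu,\nu$ gives the result. $\square$

### S2.3 Reduction to ranks

The next lemma adapts the use of Ramsey's theorem in Moran et al. (1985) to continuous margins.

**Lemma S3.** *Let $\Phi:\mathbb R^{n\times d}\to[0,1]$ be measurable, $\varepsilon\in(0,1)$, and $L\ge n$ an integer. There exist a $[0,1]$-valued function $\chi$ of the columnwise ranks and random strictly increasing maps $\Gamma_1,\dots,\Gamma_d:(0,1)\to\mathbb R$ such that*

$$\big|\mathbb E\,\Phi\big((\Gamma_i(u_{ji}))_{j,i}\big)-\chi(\text{ranks of }u)\big|\le\varepsilon$$

*for every $u\in(0,1)^{n\times d}$ whose values $\lfloor Lu_{ji}\rfloor$ are distinct within each column.*

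*Proof.* For even positive integers $a_1<\dots<a_{nd}$ and permutations $\sigma=(\sigma_1,\dots,\sigma_d)$ of $\{1,\dots,n\}$, put

$$\Theta(a,\sigma)=\mathbb E\,\Phi\big((a_{(i-1)n+\sigma_i(j)}+V_{ji})_{j,i}\big),$$

with independent uniform variables $V_{ji}$ on $(0,1)$.

Colour $a$ by the vector $(\lfloor2\Theta(a,\sigma)/\varepsilon\rfloor)_\sigma$. There are finitely many colours. By Ramsey's theorem, there are even integers $z_0<\dots<z_{dL-1}$ all of whose $nd$-element subsets have the same colour. Let $\chi$ be $\varepsilon/2$ times this colour.

With independent uniform variables $V_m$, define

$$\Gamma_i(u)=z_m+V_m+\frac{\varepsilon u}{2nd},\qquad m=(i-1)L+\lfloor Lu\rfloor.$$

These maps are strictly increasing. Without the last summand, the expectation in the statement is within $\varepsilon/2$ of $\chi$. That summand changes the law of the array by at most $\varepsilon/2$ in total variation. $\square$
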